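\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\qed}{\hspace*{\fill}\mbox{$\Box$}\medskip}
\newcommand{\Proof}{\noindent{\bf Proof:\ \ }}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Long Cycles from Long Paths\\ in Highly Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a $c$-connected graph containing a path on $n$ vertices
contains a cycle on at least $(1-O(1/\log c))n$ vertices. This answers
the question, going back to Bondy and Locke (1981), of whether the
ratio between a longest cycle and a longest path tends to $1$ as the
connectivity grows. The best previous bound known to us, due to Locke,
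tends to $2/3$. Our theorem allows arbitrary nonnegative vertex weights,
and it only needs $c$ internally disjoint paths between the two ends of
the given path.

We apply this to the Steiner cycles that Iwata, Newman and Ravi use for
graph-TSP. If a $c$-connected graph has a spanning tree with $k$ leaves,
and $c$ is large enough in terms of $k$, then some cycle contains every
odd-degree vertex of the tree and misses only an $O(k/\log c)$ fraction
of all vertices. The results are existential and the constants are large.
\end{abstract}

\section{Introduction}

We study how much of a path can be recovered by a cycle when the graph
is highly connected. Graphs are finite, simple and undirected. Paths
and cycles have no repeated vertices, and connectivity means vertex
connectivity. We write $|Q|$ for the number of vertices of a path or
cycle $Q$.

The question arises in the approach of Iwata, Newman and
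Ravi~\cite{INR} to the traveling salesman problem in graph metrics.
Given a Hamiltonian path, or a spanning tree with few leaves, they use
connectivity to find a cycle through its odd-degree vertices. If this
cycle is long, they attach the remaining vertices by doubled edges. If
it is short, they use half of it to correct the parities of the tree.
They have no control over its length, and the two cases balance at
$2n/3$ vertices, giving a tour of length $4n/3$. We show that with
enough connectivity the cycle can be chosen to be almost spanning.

\subsection{Background}

Dirac~\cite{Dir} showed that a 2-connected graph with a path of length
$L$ has a cycle of length $\Omega(\sqrt L)$, and this order is best
possible. Bondy and Locke~\cite{BL} proved that 3-connectivity gives a
cycle of length at least $2L/5$. For $c$-connected graphs with
$c\ge3$, Locke~\cite{Loc} obtained the bound
\[
\frac{2c-4}{3c-4}\,L .
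\]
The problem left by this work is whether the best possible factor tends
to $1$ as $c\to\infty$. We know of no earlier result that gives a
factor above $2/3$ for all graphs of some fixed connectivity.

Recently, Ma, Ning and Zhao~\cite{MNZ} extended the linear bound of
Bondy and Locke to graphs satisfying a local 3-connectivity condition.
Almost spanning cycles have also been studied under other hypotheses,
such as toughness~\cite{CHS} and vertex-transitivity~\cite{MZ}. In our
setting the connectivity is a constant, the order is unbounded, and no
expansion or symmetry is available.

\section{Heavy Cycles and Steiner Cycles}

A {\em Steiner cycle} for a vertex set $S$ is a cycle containing $S$.
We will control both the length of a cycle and its required vertices
through weights $w:V(G)\to\mathbb{R}_{\ge0}$. For a subgraph $Q$, let
$w(Q)$ be the total weight of its vertices. Our error term is
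\[
\eps(c)=\frac{10^8}{\ln c}\qquad(c\ge2).
\]
Connectivity will be used in the following form.

\begin{definition}
A {\em $c$-fan from $t$} is a family of $c$ paths that start at $t$,
have at least one edge each, and are disjoint apart from $t$. Their
last vertices are the {\em tips} of the fan.
\end{definition}

\subsection{Our Approach}

Let $P$ be a path from $s$ to $t$. We keep $s$ fixed and move the other
end, paying for each vertex that is lost. This gives every vertex $v$ a
time $d(v)$ at which it first becomes available as an end. We want to
reach a tip of a given fan at a time much smaller than $|P|$.

Suppose this fails. The rotations of P\'osa~\cite{Pos} show that, until
a tip is reached, the reached vertices form many separate subpaths of
$P$. Hence $d$ oscillates a great deal along $P$. On the other hand,
suppose that a subpath $J$ of $P$ begins and ends with segments that
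are visited, at suitable times, by almost all paths of the fan. We can
then move the free end into $J$ and send it in either direction. The
wrong direction splits off a cycle, but two paths of the fan splice
this cycle back in cheaply. So $d$ cannot oscillate much on $J$.

To obtain a contradiction we need many such segments. We get them from
a density decrement argument, which restricts attention to a part of
the graph where the fan has almost no room to spare. Two further
standard tools are used. We record the reached subpaths by their
lifetimes, as in persistent homology~\cite{ELZ}, and we handle all time
scales at once with the Hardy--Littlewood maximal inequality. This
inequality is the only result needed in Sections~\ref{sec:move}
and~\ref{sec:ham} that we do not prove.

\subsection{Overview of the Results}

Section~\ref{sec:move} defines the times $d(v)$. Section~\ref{sec:ham}
contains the main argument, for graphs with a Hamiltonian path. In
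Section~\ref{sec:heavy} we deduce our main result,
Theorem~\ref{thm:main}: if the ends of a path $P$ are joined by $c$
internally disjoint paths, then some cycle has weight at least
$(1-\eps(c))w(P)$. Section~\ref{sec:leaves} treats spanning trees with
few leaves, Steiner cycles, and paths with prescribed ends. In
Section~\ref{sec:discussion} we observe that $\eps(c)$ cannot be
replaced by anything smaller than $1/(c+1)$.

\section{Moving the End of a Path}\label{sec:move}

Let $H=(V,E)$ be a graph on $n$ vertices with a Hamiltonian path $P$
from $s$ to $t$. For a path $Q$, put $\loss(Q)=n-|Q|$. We say that $Q$
{\em respects} a set $X\subseteq V$ if $Q$ starts at $s$ and contains
the subgraph $P-X$. For $v\notin X$, a {\em witness for $v$ over $X$}
is a path from $s$ to $v$ that contains $P-X$, except possibly for one
edge incident with $v$.

\begin{definition}
Let $t\in A\subseteq V$. The {\em exploration} of $(H,P,A)$ starts with
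$X=\emptyset$ and runs in stages $j=0,1,2,\dots$. In stage $j$, as long
as some $v\in A\setminus X$ has a witness over $X$ of loss at most $j$,
we add one such $v$ to $X$, set $d(v)=j$, and call its witness $Q_v$.
Vertices that are never added have $d(v)=\infty$.
\end{definition}

For a real {\em time} $\tau$, let $R_\tau=\{v:d(v)\le\tau\}$. Clearly
$d(t)=0$. The path $Q_v$ respects $R_{d(v)}$ and has loss at most
$d(v)$. Since losses are integers,
\begin{equation}\label{eq:closed}
\text{no vertex of $A\setminus R_\tau$ has a witness over $R_\tau$ of
loss at most $\tau$.}
\end{equation}
A {\em component at time $\tau$} is a component of $P[R_\tau]$. It is
{\em enclosed} if it has a neighbor along $P$ on each side and both of
these neighbors are in $A$.

\begin{lemma}\label{lem:basic}
The exploration has the following properties.
\begin{itemize}
\item[(i)] Let $xy\in E$ with $d(x)\le\tau<d(y)$. If $y$ has two
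neighbors on $P$ and both are in $A$, then one of them is in $R_\tau$.
\item[(ii)] Suppose $v$ has two neighbors on $P$ and neither is added
before $v$. Then there is a direction $v=v_0,v_1,v_2,\dots$ along $P$
with the following property. If $v_1,\dots,v_i$ are in $A$ and none is
added before $v$, then $v_i\cdots v_0$ is a final segment of $Q_v$ and
$d(v_i)\le d(v)+i$.
\item[(iii)] For every $J\subseteq V$, the times at which $J$ contains
an enclosed component have total measure at most $|J|$.
\end{itemize}
\end{lemma}

\Proof (i) Otherwise $Q_x$ contains both edges of $P$ at $y$. Let $y^+$
follow $y$ on $Q_x$. Then $Q_x-yy^++xy$ is a witness for $y^+$ over
$R_\tau$, contrary to (\ref{eq:closed}).

(ii) The path $Q_v$ contains exactly one edge of $P$ at $v$. Call it
$v_0v_1$. Then $Q_v$ ends with $v_i\cdots v_0$. By induction,
$v_0,\dots,v_{i-1}\in R_{d(v)+i}$. Deleting these vertices from $Q_v$
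leaves a path to $v_i$ that respects $R_{d(v)+i}$ and has loss at most
$d(v)+i$. Now apply (\ref{eq:closed}).

(iii) Let $I$ be an enclosed component at time $\tau$, and let $v$ be
its first added vertex. By (ii), one of the two neighbors of $I$ is
added by time $d(v)+|I|$. Hence $\tau<d(v)+|I|$.

It suffices to count integer times. Take the last integer time at which
$J$ contains an enclosed component $I$. At most $|I|$ of the times to be
counted are at least $\min_I d$, and every component at an earlier time
is disjoint from $I$. Repeat the argument with the earlier times and
$J\setminus I$. \qed

From now on, $d$, $R_\tau$ and $Q_v$ refer to the exploration of
$(H,P,V)$. All values of $d$ are finite, as we see by deleting final
segments of $P$. The next lemma moves the end of a path through a small
region, at a cost proportional to the size of the region.

\begin{lemma}\label{lem:route}
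Let $Q$ be a path starting at $s$. Let $A$ be a union of at most $p$
subpaths of $Q$ that contains a final segment $S$ of $Q$. Suppose we
are given more than $2p$ disjoint paths, each of which starts in $S$,
meets $Q$ only in $A$, and ends at a vertex of $A$, called its goal.
\begin{itemize}
\item[(i)] There is a path from $s$ to a goal that contains $Q-A$, lies
in the union of $Q$ and the given paths, and has loss at most
$\loss(Q)+2|A|$.
\item[(ii)] If $Q$ respects $R_\tau$ and $\tau\ge\loss(Q)+2|A|$, then
some goal is in $R_\tau$.
\end{itemize}
\end{lemma}

\Proof Form a graph $H'$ from $Q$ by joining two vertices of $Q$
whenever they are consecutive vertices of $Q$ on one of the given
paths. A path in $H'$ lifts to a path in $H$ with the same ends and at
least as many vertices. Let $d'$ be the time in the exploration of
$(H',Q,A)$. Deleting final segments of $Q$ shows that $d'\le|A|$ on $S$.

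Suppose every goal has $d'>2|A|$, and let $|A|\le\sigma<2|A|+1$. Each
given path yields an edge $xy$ of $H'$ with $d'(x)\le\sigma<d'(y)$.
Three of these vertices $y$ lie in one of the $p$ subpaths. By
Lemma~\ref{lem:basic}(i) applied to the middle one, there is a component
at time $\sigma$ between the outer two, and it is enclosed. This holds
for a set of times of measure $|A|+1$, contrary to
Lemma~\ref{lem:basic}(iii). So some goal has $d'\le2|A|$, and lifting
its witness proves (i).

For (ii), suppose some vertex with $d'\le2|A|$ is outside $R_\tau$, and
let $v$ be the first one added. Its witness is over a subset of
$R_\tau$, and $Q$ contains $P-R_\tau$. So it lifts to a witness for $v$
over $R_\tau$ in $H$, of loss at most $\tau$. This contradicts
(\ref{eq:closed}). \qed

\section{Graphs with a Hamiltonian Path}\label{sec:ham}

\begin{theorem}\label{thm:ham}
Let $K$ be a positive integer and let $M=10^6K$. Let $H$ be a graph on
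$n$ vertices with a Hamiltonian path $P$ from $s$ to $t$. If $H-s$
contains a $c$-fan from $t$ with $c\ge200^{4M}$, then there is a path
from $s$ to a tip with at least $(1-1/K)n$ vertices.
\end{theorem}

The proof occupies this section. If a tip $v$ has $d(v)\le n/K$, then
$Q_v$ is the required path. So we assume that every tip has $d>n/K$,
and derive a contradiction. Put $\eta=K/M=10^{-6}$. For an interval $W$
of times, $|W|$ denotes its length.

\subsection{Choosing a Frame}

For $y\notin\{s,t\}$, let $e(y)$ be the minimum of $d$ over $y$ and its
two neighbors on $P$. By Lemma~\ref{lem:basic}(i), $e(y)\le d(x)$ for
every edge $xy$ of $H$.

A path $\Pi$ in $H-\{s,t\}$ {\em spans} a closed interval $W$ if it has
a vertex $y$ with $e(y)\le\min W$ and a vertex $z$ with
$d(z)\ge\max W$. It then spans every subinterval too. Trim and orient
$\Pi$ so that it runs from $y$ to $z$. For $[a,b]\subseteq W$, take the
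longest final segment of $\Pi$ on which $d\ge a$, and stop it at its
first vertex with $d\ge b$. Call the result $\Pi(a,b)$. The inequality
$e(y)\le d(x)$ gives the following facts, which we use freely.
\begin{itemize}
\item $\Pi(a,b)$ spans $[a,b]$, and increasing $b$ only extends it.
\item Its last vertex has $e\le b\le d$, and all its other vertices have
$a\le d<b$.
\end{itemize}

\begin{definition}
Let $0\le j\le M$. A {\em frame of level $j$} is a pair $(\Omega,Y)$,
where $\Omega$ is a closed interval of positive length,
$Y\subseteq V\setminus\{s,t\}$ is a union of at most $22^jM^4$ subpaths
of $P$, and $H[Y]$ contains $200^{4M-j}$ disjoint paths spanning
$\Omega$. Its {\em density} is $|Y|/|\Omega|$.
\end{definition}

The fan shows that $([0,n/K],V\setminus\{s,t\})$ is a frame of level
$0$ and density less than $K$. Take the largest $j$ for which some
frame of level $j$ has density at most $K-j\eta$. Densities are
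positive, so $j<M$. Fix such a frame $(\Omega,Y)$, let $\rho\le K$ be
its density, and put $q=22^jM^4$ and $m=200^{4M-j}$. Then $q\ge M^4$,
$m\ge10^5q^2$, and
\begin{equation}\label{eq:extremal}
\text{every frame of level $j+1$ has density at least $\rho-\eta$.}
\end{equation}
Fix $m$ disjoint paths $\Pi_1,\dots,\Pi_m$ in $H[Y]$ that span $\Omega$,
and call them {\em tracks}. For a set $W$ of times, write
\[
Y_W=\{y\in Y:d(y)\in W\},\qquad \mu(W)=|Y_W|.
\]

\subsection{Bars}

A component at time $\tau$ is {\em inner} if it is contained in $Y$.
Inner components are enclosed. The {\em root} of a component is its
first added vertex. If $v$ is ever the root of an inner component, then
the times at which this happens form an interval
$B=[d(v),d(v)+\lambda)$ with $\lambda$ a positive integer. We call $B$
a {\em bar}. Bars with different roots count as different.

Let $v_0,v_1,\dots$ be the direction given by
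Lemma~\ref{lem:basic}(ii) for the root $v$. For $0\le i<\lambda$,
\begin{equation}\label{eq:front}
d(v)\le d(v_i)\le d(v)+i\qquad\text{and}\qquad v_i\in Y.
\end{equation}
Indeed, by induction $v_0,\dots,v_{i-1}$ are in the component of $v$ at
time $d(v)+i$. As $v$ is still its root, $v_i$ was not added before $v$,
so Lemma~\ref{lem:basic}(ii) puts $v_i$ in this component.

The {\em stretch} $S(B)$ consists of the vertices $v_i$ with
$0\le i<\lambda/4$. It has at least $|B|/4$ vertices, their times lie in
the first quarter of $B$, and it is a final segment of $Q_v$.

An interval $[a,b]$ with $a<b$ is {\em sparse} if at most $3q$ bars
contain $[a,b)$.

\begin{lemma}\label{lem:bars}
Bars have the following properties.
\begin{itemize}
\item[(i)] Every time in the interior of $\Omega$ lies in at least
$2M^4$ bars.
\item[(ii)] For $\delta>0$, at most $\mu([a,b+\delta])/\delta$ bars of
length greater than $\delta$ begin in $[a,b]$.
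\item[(iii)] If $[a,b]$ is sparse, then at most $10q$ vertices of $Y$
have $e\le a$ and $d\ge b$.
\item[(iv)] If $[a',a]$ and $[b,b']$ are sparse and $a\le b$, then there
is a union $Y'$ of at most $21q$ subpaths of $P$ with
$Y_{[a,b]}\subseteq Y'\subseteq Y_{(a',b')}$.
\end{itemize}
\end{lemma}

\Proof Say that a component {\em touches} $Y$ if it meets $Y$ or has a
neighbor along $P$ in $Y$. If such a component is not inner, it contains
a vertex outside $Y$ that is next to $Y$ on $P$. So at any time at most
$2q$ components touch $Y$ without being inner.

(i) The first vertex of a track with $d>\tau$ has $e\le\tau$, so it is
next to a component at time $\tau$. A component has at most two
neighbors on $P$. Hence there are at least $m/2-2q\ge2M^4$ inner
components.

(ii) Give each such bar its vertices
$v_0,\dots,v_{\lfloor\delta\rfloor}$. By (\ref{eq:front}), these are more
than $\delta$ vertices of $Y_{[a,b+\delta]}$. Suppose the sets given to
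roots $v$ and $v'$ meet, where $v$ was added first. At time
$d(v')+\lfloor\delta\rfloor$ both sets lie in one component, and $v'$
should be its root. This is impossible, so the sets are disjoint.

(iii) Consider the components of $P[\{d<b\}]$ that touch $Y$ and contain
a vertex with $d\le a$. The inner ones have distinct bars containing
$[a,b)$, so there are at most $5q$ in all. Let $D(a,b)$ be the set of
their neighbors along $P$. Then $|D(a,b)|\le10q$, and $D(a,b)$ contains
the vertices in question.

(iv) Let $Y'$ be the union of the components of $P[Y_{(a',b')}]$ that
meet $Y_{[a,b]}$. Let $I$ be one of them, and let $z$ follow $I$ on $P$.
There are at most $q$ choices of $I$ with $z\notin Y$. Otherwise
$d(z)\ge b'$ or $d(z)\le a'$. In the first case $z\in D(b,b')$. In the
second, walk from $z$ into $I$. The first vertex with $d\ge a$ is in
$I\cap D(a',a)$. So there are at most $q+10q+10q$ choices of $I$. \qed

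\subsection{Stretches Visited by Almost All Tracks}

We use the maximal inequality in the following
form~\cite[Theorem 7.4]{Rud}. If $\nu$ is a finite Borel measure on
$\mathbb{R}$ and $\alpha>0$, then the set of $\tau$ for which
$\nu([\tau-r,\tau+r])>\alpha r$ for some $r>0$ has measure at most
$6\nu(\mathbb{R})/\alpha$.

A time $\tau$ is {\em calm} if $\mu([\tau-r,\tau+r])\le Mr$ for all
$r>0$. The times that are not calm have measure at most
$6|Y|/M\le6\eta|\Omega|$.

\begin{definition}
A bar $B$ is {\em tame} if there is a calm time $\tau$ with
$\dist(\tau,B)\le2|B|$ such that fewer than $2M^4$ bars $B'$ satisfy
both $|B'|>|B|$ and $\dist(\tau,B')\le|B'|$.

A bar $B=[b,b+\lambda)$ is {\em thin} if $H[Y\setminus S(B)]$ contains
$m/100$ disjoint paths spanning
$[b+\lambda/M,\ b+\lambda-2\lambda/M]$. Otherwise it is {\em thick}.
\end{definition}

\begin{lemma}\label{lem:tame}
Let $B$ be tame, let $r\ge|B|$, and let $W$ be the set of times within
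distance $r$ of $B$. Then $\mu(W)\le4Mr$, and every closed subinterval
of $W$ of length at least $r/M^2$ is sparse.
\end{lemma}

\Proof With $\tau$ as in the definition,
$W\subseteq[\tau-4r,\tau+4r]$. This gives the first claim. Consider the
bars that contain the given subinterval, apart from its right endpoint.
Fewer than $2M^4$ of them are longer than $4r$. The others begin in
$[\tau-8r,\tau+4r]$. By Lemma~\ref{lem:bars}(ii) with $\delta=r/(2M^2)$,
there are at most $8Mr/\delta=16M^3$ of these. The total is at most
$3q$. \qed

Call a time $\tau$ {\em bad} if it is not calm, or if
$\dist(\tau,B)\le2|B|$ for some thin tame bar $B\subseteq\Omega$. The
next lemma is where we use the extremal choice of the frame.

\begin{lemma}\label{lem:bad}
The bad times have measure at most $300\eta|\Omega|$.
\end{lemma}

\Proof Let $[a,b]\subseteq\Omega$, let $\delta>0$, and suppose that all
closed subintervals of $[a,b]$ of length $\delta$ are sparse. Let $S$ be
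a subpath of $P$, possibly empty. We claim that
\begin{equation}\label{eq:window}
|Y_{(a,b)}\setminus S|\ \ge\ (\rho-\eta)(b-a)-3K\delta,
\end{equation}
provided that either $b-a\le3\delta$, or $H[Y\setminus S]$ contains
$m/100$ disjoint paths spanning $[a+\delta,b-2\delta]$.

If $b-a\le3\delta$, the right side is not positive. Otherwise,
Lemma~\ref{lem:bars}(iv) gives $Y'$ with
$Y_{[a+\delta,b-\delta]}\subseteq Y'\subseteq Y_{(a,b)}$. Replace each of
the paths $\Pi$ by $\Pi(a+\delta,b-2\delta)$. This lies in
$Y'\setminus S$ unless its last vertex has $d>b-\delta$. By
Lemma~\ref{lem:bars}(iii), that happens for at most $10q\le m/200$
paths. So $([a+\delta,b-2\delta],Y'\setminus S)$ is a frame of level
$j+1$, and (\ref{eq:window}) follows from (\ref{eq:extremal}).

Now go through the thin tame bars contained in $\Omega$, from longest
to shortest, and select each one that is disjoint from those already
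selected. We may assume there is at least one. Let $\Theta$ be the total
length selected. For a selected bar $B$, apply (\ref{eq:window}) with
$S=S(B)$ and $\delta=|B|/M$. Sparseness holds by Lemma~\ref{lem:tame}.
Adding back the stretch gives
\[
\mu(B)\ge(\rho-\eta)|B|-3\eta|B|+|B|/4 .
\]
The rest of $\Omega$ consists of intervals $W$, each adjacent to a
selected bar $B$. Apply (\ref{eq:window}) to $W$, using the tracks,
$S=\emptyset$ and $\delta=(|W|+|B|)/M$. Sparseness holds by
Lemma~\ref{lem:tame} with $r=|W|+|B|$. We get
\[
\mu(W)\ge(\rho-\eta)|W|-3\eta(|W|+|B|).
\]
Each selected bar is adjacent to at most two such intervals. Summing,
\[
\rho|\Omega|=|Y|\ge(\rho-\eta)|\Omega|-9\eta|\Omega|+\Theta/4,
\]
so $\Theta\le40\eta|\Omega|$. Every calm bad time is within $3|B|$ of a
selected bar $B$. Thus the bad times have measure at most
$7\Theta+6\eta|\Omega|$. \qed

\begin{lemma}\label{lem:family}
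There is a family $\cB$ of thick tame bars contained in $\Omega$ with
the following properties.
\begin{itemize}
\item[(i)] Each $B\in\cB$ begins within $3|B|$ of the middle third of
$\Omega$.
\item[(ii)] $\sum_{B\in\cB}|B|\ge M^4|\Omega|/40$.
\item[(iii)] Let $B\in\cB$ begin at time $b$, let
$|B|\le r\le|\Omega|/M^2$, and let $J$ be a subpath of $P$ with
$|J|\le r$. Then $[b-55r,b-5r]$ contains a thick tame bar whose stretch
is disjoint from $J$.
\end{itemize}
\end{lemma}

\Proof Call $\tau$ {\em typical} if it is in the middle third of
$\Omega$, it is not bad, and for every $r>0$ the bad times in
$[\tau-r,\tau+r]$ have measure at most $r/10$. By Lemma~\ref{lem:bad}
and the maximal inequality, the typical times have measure at least
$(1/3-61\cdot300\eta)|\Omega|\ge|\Omega|/4$.

For each typical $\tau$, take the $M^4$ longest bars $B$ with
$\dist(\tau,B)\le2|B|$. They exist by Lemma~\ref{lem:bars}(i). Put into
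$\cB$ those of length at most $|\Omega|/M^2$. These bars are tame, lie
in $\Omega$ and satisfy (i). They are thick because $\tau$ is not bad.
By Lemma~\ref{lem:bars}(ii), at most $KM^2\le M^4/2$ bars are longer
than $|\Omega|/M^2$. Integrating over the typical times gives
$\sum_{B\in\cB}5|B|\ge M^4|\Omega|/8$, which is (ii).

For (iii), let $\tau$ be a typical time that put $B$ into $\cB$, so
$|\tau-b|\le3r$. The times in $[\tau-50r,\tau-10r]$ that are not bad have
measure at least $35r$. Let $\sigma$ be one of them, and consider the
bars $B'$ with $\dist(\sigma,B')\le|B'|$.

Those with $|B'|\ge50r$ satisfy $\dist(\tau,B')\le2|B'|$ and are longer
than $B$, so there are fewer than $M^4$ of them. Those with
$r<|B'|<50r$ begin in $[\sigma-100r,\sigma+50r]$. Since $\sigma$ is
calm, Lemma~\ref{lem:bars}(ii) shows that there are at most $100M$ of
these. By Lemma~\ref{lem:bars}(i), some $B'$ therefore has length at
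most $r$. Let $B_\sigma$ be a longest such bar. By the count just made,
it is tame. It lies in $[b-55r,b-5r]\subseteq\Omega$, and it is thick
because $\sigma$ is not bad.

Select disjoint bars among the $B_\sigma$ greedily, from longest to
shortest. Every $\sigma$ is within $2|B'|$ of a selected bar $B'$, so
the selected bars have total length at least $7r$. Their stretches are
disjoint subpaths of $P$. The bars whose stretches lie in $J$ have total
length at most $4r$. At most two other stretches meet $J$, and their
bars have total length at most $2r$. So some stretch avoids $J$. \qed

\subsection{Times Between Two Stretches}

\begin{lemma}\label{lem:key}
Let $B_1,B_2\in\cB$ have disjoint stretches $S_1,S_2$, and let $J$ be
the shortest subpath of $P$ containing both. If
$4|J|\le|\Omega|/M^2$, then $\max_Jd-\min_Jd\le M^3|J|$.
\end{lemma}

\Proof Put $r=4|J|$, so that $|B_1|,|B_2|\le r$. Let the two bars begin
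at times $b_1\le b_2$, and put
\[
\Delta=b_2-b_1,\qquad \tau_1=b_1+r,\qquad \tau_2=b_2+r,\qquad
\tau^*=b_2+440Mr .
\]
By Lemma~\ref{lem:family}(i), $[b_1-55r,\tau^*+3r]\subseteq\Omega$.
Each interval that we need to be sparse is either the first $1/M$
fraction of a tame bar, or has length $r$ and lies within $443Mr$ of
$B_1$ or $B_2$. In both cases Lemma~\ref{lem:tame} applies. The same
lemma gives all the bounds on $\mu$ below.

Both ends of $J$ have $d\ge b_1$. If the first added vertex of $J$ is
not an end, then by Lemma~\ref{lem:basic}(ii) an end is added at most
$|J|$ stages later. Hence
\begin{equation}\label{eq:min}
\min_Jd\ge b_1-r .
\end{equation}
We will show that $J\subseteq R_{\tau^*}$ and $\Delta<8000M^2r$. Together
with (\ref{eq:min}), this gives
$\max_Jd-\min_Jd\le9000M^2r\le M^3|J|$.

\medskip\noindent{\em Step 1: moving the end next to $J$.}
By Lemma~\ref{lem:family}(iii), there is a thick tame bar
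$B_0\subseteq[b_1-55r,b_1-5r]$ whose stretch $S_0$ avoids $J$. Let it
begin at $b_0$, put $a_0=b_0+|B_0|/M$, and let $Q_0$ be the witness of
its root. Then $Q_0$ ends with $S_0$ and has loss at most $b_0$. It
contains every subpath of $P$ on which $d>b_0$, and in particular it
contains $J$.

Lemma~\ref{lem:bars}(iv) gives sets $Y^1,Y^2$, each a union of at most
$21q$ subpaths of $P$, with
\[
Y_{[a_0,\tau_h]}\subseteq Y^h\subseteq Y_{(b_0,\tau_h+r)}\qquad(h=1,2).
\]
Put $A=(Y^1\setminus J)\cup S_0$ and $U=A\cup Y^2$. These are unions of
at most $21q+2$ and $42q+2$ subpaths of $Q_0$, respectively. Moreover,
\[
|A|\le220Mr,\qquad |U|\le220M(\Delta+r),\qquad U\subseteq R_{\tau^*}.
\]

Since $B_0,B_1,B_2$ are thick, there are at least $0.97m$ indices $i$
for which $\Pi_i(a_0,\tau_1)$ meets both $S_0$ and $S_1$, and
$\Pi_i(a_0,\tau_2)$ meets $S_2$. For each such $i$, walk along
$\Pi_i(a_0,\tau_1)$ from a vertex of $S_0$ towards a vertex of $S_1$.
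Let $u_i$ be the first vertex of $J$ on this walk, and let $x_i$ be the
vertex before it. Then $d(u_i)<\tau_1$, and the walk up to $x_i$ lies in
$A$.

Order these indices by the position of $u_i$ on $J$, and split them
into three consecutive groups of size at least $0.3m$. Apply
Lemma~\ref{lem:route}(i) to $Q_0$, $A$ and the walks of the middle group,
with goals $x_i$. We obtain a path $Q_1$ from $s$ to some $x=x_i$ in the
middle group. Write $u=u_i$.

The path $Q_1$ has loss at most $b_0+440Mr$ and contains $Q_0-A$. So it
contains $J$ and respects $R_{\tau_1+r}$. Also
$V(Q_1)\subseteq V(Q_0)$, and each of the at most $42q+3$ components of
$Q_0-U$ is a subpath of $Q_1$. Therefore the subgraph $Q_1[U]$ that $U$
induces in $Q_1$ has at most $42q+4$ components.

\medskip\noindent{\em Step 2: moving the end into $J$.}
Let $g\in J\setminus\{u\}$, and call the side of $u$ that contains $g$
the {\em right} side of $J$. We seek a path $Q_2$ from $s$ to $g$ with
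the following property.
\begin{itemize}
\item[($*$)] The loss of $Q_2$ is at most $\tau^*-\Delta/2$. It contains
all of $Q_1$, except for the edges and interior vertices of the
$u$--$g$ segment of $J$ and of at most two subpaths of $Q_1[U]$.
\end{itemize}
There are two cases.
\begin{itemize}
\item[(i)] {\em $g$ comes after $u$ on $Q_1$.} Follow $Q_1$ from $s$ to
$u$, take the edge $ux$, and follow $Q_1$ backwards to $g$. This path
satisfies ($*$).

\item[(ii)] {\em $g$ comes before $u$ on $Q_1$.} Let $Q'$ be the part of
$Q_1$ from $s$ to $g$. Let $Z$ be the cycle formed by the edge $xu$ and
the part of $Q_1$ from $u$ to $x$. Then $Q'$ contains the part of $J$ to
the right of $g$, and $Z$ contains $u_i$ for every $i$ in the left group.
A {\em link} is a path in $H[U]$ from $Z$ to $Q'$ whose interior avoids
both. We claim that, given links on $m/10$ different tracks, we can
build $Q_2$ using two of them.

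Put $\ell=(\Delta+r)/4$. Remove the edges and interior vertices of the
$u$--$g$ segment from $Q_1[U]$. Cut what remains into subpaths with at
most $\lceil\ell\rceil$ vertices, called cells. We need at most
$42q+5+|U|/\ell\le43q$ cells. As $m/10>(43q)^2$, two links start in the
same cell of $Z$ and end in the same cell of $Q'$. In each of these two
cells, delete the edges and vertices between the ends of the links.
Adding the links then splices the rest of $Z$ into $Q'$. The resulting
path has loss at most $b_0+440Mr+|J|+2\ell\le\tau^*-\Delta/2$, so it
satisfies ($*$).
\end{itemize}

\noindent{\em Step 3: $J\subseteq R_{\tau^*}$.}
Suppose not, and let $g$ be a vertex of $J\setminus R_{\tau^*}$ nearest
to $u$. Since $u$, $S_1$ and $S_2$ lie in $R_{\tau^*}$, we have $g\ne u$,
and one of $S_1,S_2$ lies entirely to the right of $g$. For each $i$ in
the left group, $\Pi_i(a_0,\tau_2)$ contains $u_i$ and meets this
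stretch. The part in between lies in $Y^2$, so in case (ii) it contains
a link.

Thus $Q_2$ exists in both cases. Every vertex of $Q_1$ that it omits is
in $R_{\tau^*}$, and every edge of $Q_1$ that it omits has an end in
$R_{\tau^*}$. So $Q_2$ is a witness for $g$ over $R_{\tau^*}$, contrary
to (\ref{eq:closed}).

\medskip\noindent{\em Step 4: $\Delta<8000M^2r$.}
Suppose not. We will reach $S_2$ with so little loss that we can go on
to leave $R_{\tau^*}$. By Lemma~\ref{lem:family}(iii), there is a thick
tame bar $B_3\subseteq[b_2-55r,b_2-5r]$ whose stretch $S_3$ avoids $J$.
Let it begin at $b_3$, and put $a_3=b_3+|B_3|/M$. Since $b_3>\tau_1+r$,
every subpath of $P$ on which $d\ge b_3$ is a subpath of $Q_1$.
Lemma~\ref{lem:bars}(iv) gives a union $Y^3$ of at most $21q$ such
subpaths with
\[
Y_{[a_3,\tau^*+2r]}\subseteq Y^3\subseteq Y_{(b_3,\tau^*+3r)},
\qquad |Y^3|\le2000M^2r .
\]
Call $\Pi_i(a_3,\tau^*+r)$ a {\em late path} if it lies in $Y^3$ and its
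initial segment $\Pi_i(a_3,\tau_2)$ meets both $S_3$ and $S_2$. By
thickness and Lemma~\ref{lem:bars}(iii), there are at least
$0.98m-10q\ge0.97m$ late paths.

We have $u\notin S_2$, because $d(u)<\tau_1<b_2$. Let $g$ be the end of
$S_2$ nearest to $u$. Let $S^*$ be the shortest subpath of $S_2$ that
starts at $g$ and meets $m/10$ late paths. It meets exactly that many.
We claim that $Q_2$ can be chosen to end with $S^*$. In case (i) this is
automatic. In case (ii), $Q'$ ends with $S^*$, so it suffices to find
links that avoid $S^*$ on $m/10$ tracks. The stretch $S_3$ is a subpath
of $Q_1$ disjoint from $J$, so it lies in $Z$ or in $Q'$.
\begin{itemize}
\item Suppose $S_3\subseteq Z$. Each late path that misses $S^*$ has a
subpath in $Y^2$ between $S_3$ and $S_2$. This gives at least $0.87m$
links.
\item Suppose $S_3\subseteq Q'$. For all but at most $m/100$ indices $i$
in the left group, $\Pi_i(a_0,b_2-5r)$ meets $S_3$. Its part between
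$u_i$ and $S_3$ lies in $Y^2$ and has $d<b_2$, so it avoids $S_2$. This
gives at least $0.29m$ links.
\end{itemize}
The claim follows. By ($*$) and Step 3, $Q_2$ respects $R_{\tau^*}$.

Let $A'$ be what remains of $Y^3$ after the deletions in ($*$). It is a
union of at most $21q+3$ subpaths of $Q_2$, and it contains $S^*$. Take
the late paths that meet $S^*$, and discard any that share a track with
a link used in $Q_2$. At least $m/10-2>2(21q+3)$ remain, and they meet
$Q_2$ only in $A'$. Their last vertices are outside $R_{\tau^*}$, so
they lie on $Q_2$ and hence in $A'$. Finally,
\[
\loss(Q_2)+2|A'|\le\tau^*-\Delta/2+4000M^2r\le\tau^* .
\]
Apply Lemma~\ref{lem:route}(ii) to the parts of these paths from $S^*$
onwards. It puts one of their last vertices in $R_{\tau^*}$, a
contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:ham}}

Go through $\cB$ from shortest to longest, and {\em keep} a stretch if it
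is disjoint from the stretches already kept. Let $f(\tau)$ be the number
of inner components at time $\tau$ that contain a kept stretch. We
estimate $\int_\Omega f$ in two ways.

For $B\in\cB$, the stretch $S(B)$ meets a kept stretch $S(B')$ with
$|B'|\le|B|$. Hence $B'$ begins before the end of the first quarter of
$B$, and all of $S(B')$ is added before the midpoint of $B$. So the
component belonging to $B$ is counted by $f$ throughout the second half
of $B$. By Lemma~\ref{lem:family}(ii),
\begin{equation}\label{eq:lower}
\int_\Omega f\ \ge\ M^4|\Omega|/80 .
\end{equation}

For the upper bound, call the components of $P[Y]$ {\em pieces}. For
each two consecutive kept stretches in one piece, let $J$ be the
shortest subpath containing both. Then $\sum_J|J|\le2|Y|$. The times
$\tau\in\Omega$ with $\min_Jd\le\tau<\max_Jd$ have measure at most
$M^3|J|$. This follows from Lemma~\ref{lem:key} if
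$4|J|\le|\Omega|/M^2$, and from $|\Omega|<4M^2|J|$ otherwise.

Consider a component counted by $f(\tau)$. It may contain all the kept
stretches of its piece. A piece has at most one such component at any
time, so by Lemma~\ref{lem:basic}(iii) these contribute at most $|Y|$ to
the integral. Otherwise the component contains exactly one of two
consecutive kept stretches. The corresponding $J$ has
$\min_Jd\le\tau<\max_Jd$, and it accounts for at most two components at
time $\tau$. Therefore
\[
\int_\Omega f\ \le\ |Y|+2M^3\sum_J|J|\ \le\ 5M^3|Y|\ \le\ 5M^3K|\Omega| .
\]
Since $M=10^6K$, this contradicts (\ref{eq:lower}). \qed

\section{Graphs with a Heavy Path}\label{sec:heavy}

We now allow weights, and paths that are not Hamiltonian. In this
section and the next, $w$ is any nonnegative weight function on the
vertices of a graph $G$.

\begin{theorem}\label{thm:fan}
Let $P$ be a path from $s$ to $t$ in $G$, and suppose $G-s$ contains a
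$c$-fan from $t$, where $c\ge2$. Then some path $Q$ from $s$ to a tip has
$w(Q)\ge(1-\eps(c))w(P)$.
\end{theorem}

\Proof We may assume $\eps=\eps(c)<1$. Put $K=\lceil1/\eps\rceil$. Then
$K\le2/\eps$, which gives $c\ge200^{4\cdot10^6K}$.

We first find a path from $s$ to a tip that contains at least
$(1-\eps)|P|$ vertices of $P$. If some path of the fan meets $P$ only at
$t$, append it to $P$. Otherwise, form $H$ from $P$ by joining two
vertices of $P$ whenever they are consecutive vertices of $P$ on a path
of the fan. Then $H-s$ has a $c$-fan from $t$, whose tips are the last
vertices of $P$ on the original paths. Apply Theorem~\ref{thm:ham}, lift
the resulting path to $G$, and extend it to the original tip.

Now let $N$ be large. For each $v\in V(P)$, insert $\lfloor Nw(v)\rfloor$
subdivision vertices into an edge of $P$ at $v$. The subdivided path has
at least $Nw(P)$ vertices. Apply the previous paragraph to the
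subdivided graph. A path from $s$ to a tip that uses a vertex inserted
for $v$ also uses $v$. So we obtain a path $Q$ in $G$ with
$Nw(Q)+|P|\ge(1-\eps)Nw(P)$. Since $G$ has finitely many paths, letting
$N\to\infty$ proves the theorem. \qed

\begin{theorem}\label{thm:main}
Let $P$ be a path in $G$ whose ends are joined by $c\ge2$ internally
disjoint paths. Then $G$ has a cycle $C$ with
$w(C)\ge(1-\eps(c))w(P)$.
\end{theorem}

\Proof Let $s$ and $t$ be the ends. If they are adjacent, then $P$ lies
on a cycle. Otherwise, deleting $s$ from the $c$ paths gives a $c$-fan
from $t$ whose tips are neighbors of $s$. Let $Q$ be the path given by
Theorem~\ref{thm:fan}. If $Q$ has at least two edges, close it with the
edge from its tip to $s$. If it is a single edge, it lies on the cycle
formed by two of the $c$ paths. \qed

Menger's theorem and unit weights now answer the question of Bondy and
Locke.

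\begin{corollary}\label{cor:BL}
For $c\ge2$, every $c$-connected graph with a path of length $L$ has a
cycle of length at least $(1-\eps(c))L$.
\end{corollary}

\section{Graphs with a Spanning Tree with Few Leaves}\label{sec:leaves}

Theorem~\ref{thm:main} can be iterated to join several paths.

\begin{theorem}\label{thm:paths}
Let $G$ be $c$-connected, where $c\ge2$. If $G$ contains $p$ disjoint
paths of total weight $W$, then it has a cycle of weight at least
$(1-p\,\eps(c))W$.
\end{theorem}

\Proof We may assume that $\eps(c)<1$ and that the paths have at least
two vertices in all. Add at most $p-1$ new edges to join them into one
path, and apply Theorem~\ref{thm:main}. If the resulting cycle uses a
new edge, delete that edge from both the graph and the cycle, and apply
Theorem~\ref{thm:main} to the remaining path. The graph is always
$c$-connected, since it has $G$ as a spanning subgraph. After at most
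$p$ applications we have a cycle in $G$ of weight at least
$(1-\eps(c))^pW\ge(1-p\,\eps(c))W$. \qed

We can now make the Steiner cycles of~\cite{INR} almost spanning.

\begin{theorem}\label{thm:steiner}
Let $G$ be a $c$-connected graph on $n$ vertices, where $c\ge2$, and let
$T$ be a spanning tree with $k$ leaves. Put $\gamma=(k-1)\eps(c)$. Then
every vertex set $S$ with $|S|<1/(2\gamma)$ has a Steiner cycle with at
least $(1-2\gamma)n$ vertices. If $4(k-1)^2\eps(c)<1$, this applies to
the set of odd-degree vertices of $T$.
\end{theorem}

\Proof The vertices of $T$ can be covered by $k-1$ disjoint paths. Give
weight $1+2\gamma n$ to each vertex of $S$ and weight $1$ to all others.
The total weight is less than $2n$. By Theorem~\ref{thm:paths}, some
cycle misses weight less than $2\gamma n$. It therefore contains $S$ and
misses fewer than $2\gamma n$ vertices. For the last claim, $T$ has at
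most $k-2$ vertices of degree greater than two, so it has at most
$2(k-1)$ vertices of odd degree. \qed

We can also prescribe both ends of a heavy path.

\begin{corollary}
Let $G$ be $c$-connected, where $c\ge3$, and let $P$ be a path in $G$.
Then any two distinct vertices $u,v$ are joined by a path of weight at
least $(1-3\eps(c-1))w(P)$.
\end{corollary}

\Proof Put $\eps=\eps(c-1)$. We may assume $\eps<1/3$. Apply
Theorem~\ref{thm:paths} in $G-v$ to the at most two paths of $P-v$. This
gives a cycle of weight at least $(1-2\eps)w(P-v)$. Since $G-v$ is
connected, it has a path from $u$ that contains all vertices of this
cycle. Let $t$ be its other end. If $t$ is adjacent to $v$, append $v$.
Otherwise, $c-1$ internally disjoint $t$--$v$ paths in $G-u$ give a
$(c-1)$-fan from $t$ whose tips are neighbors of $v$. Apply
Theorem~\ref{thm:fan} in $G-v$, and then append $v$. \qed

\section{Discussion}\label{sec:discussion}

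We have shown that high connectivity turns a path into a cycle at a
vanishing relative loss. A standard example shows that some loss is
necessary. Take $c+k-1$ disjoint large cliques of equal size, where
$k\ge2$, and add $c$ vertices adjacent to everything. This graph is
$c$-connected and has a spanning tree with $k$ leaves. A cycle meets at
most $c$ of the cliques, so in the limit it misses at least a
$(k-1)/(c+k-1)$ fraction of the vertices. With $k=2$, we see that the
best error term in Corollary~\ref{cor:BL} lies between $1/(c+1)$ and
$O(1/\log c)$. We do not determine its order. The logarithm comes from
the choice of the frame, where each of $O(K)$ steps loses a constant
factor in the number of tracks.

For graph-TSP, Theorem~\ref{thm:steiner} says that when $c$ is large in
terms of $k$, a cycle falling in the long case of~\cite{INR} always
exists. We claim no new approximation ratio. Our exploration ranges
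over all paths of the graph, and we have not turned it into an
efficient algorithm.

The tours in~\cite{INR} need only connectivity $2(k-1)$, whereas
Theorem~\ref{thm:paths} needs connectivity exponential in $k$ to say
anything. This leaves a natural question. Does every $c$-connected graph
on $n$ vertices with a spanning tree with $k$ leaves have a cycle with
$(1-O(k/c))n$ vertices?

\begin{small}
\begin{thebibliography}{MNZ26}

\bibitem[BL81]{BL}
J.~A. Bondy and S.~C. Locke.
Relative lengths of paths and cycles in 3-connected graphs.
{\em Discrete Mathematics}, 33:111--122, 1981.

\bibitem[CHS26]{CHS}
M.~Christoph, Z.~Hunter, and B.~Sudakov.
Thinning and sprinkling: from robust sampling to almost Hamiltonicity.
arXiv:2609.30165, 2026.

\bibitem[Dir52]{Dir}
G.~A. Dirac.
Some theorems on abstract graphs.
{\em Proceedings of the London Mathematical Society (3)}, 2:69--81, 1952.

\bibitem[ELZ02]{ELZ}
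H.~Edelsbrunner, D.~Letscher, and A.~Zomorodian.
Topological persistence and simplification.
{\em Discrete \& Computational Geometry}, 28:511--533, 2002.

\bibitem[INR14]{INR}
S.~Iwata, A.~Newman, and R.~Ravi.
Graph-TSP from Steiner cycles.
arXiv:1407.2844, 2014.

\bibitem[Loc82]{Loc}
S.~C. Locke.
Relative lengths of paths and cycles in $k$-connected graphs.
{\em Journal of Combinatorial Theory, Series B}, 32:206--222, 1982.

\bibitem[MNZ26]{MNZ}
J.~Ma, B.~Ning, and Z.~Zhao.
Longest cycles intersect linearly in highly connected graphs.
arXiv:2609.20724, 2026.

\bibitem[MZ26]{MZ}
J.~Ma and Z.~Zhao.
Linear circumference in vertex-transitive graphs.
arXiv:2610.02053, 2026.

\bibitem[P\'os76]{Pos}
L.~P\'osa.
Hamiltonian circuits in random graphs.
{\em Discrete Mathematics}, 14:359--364, 1976.

\bibitem[Rud87]{Rud}
W.~Rudin.
{\em Real and Complex Analysis}.
McGraw-Hill, third edition, 1987.

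\end{thebibliography}
\end{small}

\end{document}
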